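# A short proof of the deterministic reduction for robust lot sizing with storage losses

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider single item lot sizing with proportional storage losses, linear storage costs, and uncertain demand, where production is fixed in advance and only the storage adapts to the realized demand. Coniglio, Koster, and Spiekermann showed that this robust problem reduces to a deterministic one with modified demands and storage upper bounds, provided that the maxima defining the modified data exist. We give a short, self-contained proof of their theorem under the same assumption. The proof splits the storage into a part that does not depend on the demand and a buffer that does not depend on the production plan. The reduction then follows by adding the balance equations of the two parts.

## 1 Introduction

In Lot Sizing (LS), a planner decides when and how much to produce so that a sequence of demands is met at minimum cost. When the product is heat or another form of energy, part of the stock is lost in every period, the storage has a limited size, and the plan may have to be fixed before the demands are known.

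Coniglio et al. (2018) model this situation as a two-stage robust problem with first-stage set-up and production variables, second-stage storage variables, proportional losses, and linear storage costs. Their main result, Theorem 1 of their paper, reduces it to one deterministic instance whose data are defined by a sequence of maximizations over the uncertainty set. The result holds whenever these maxima exist. Its proof eliminates the storage variables and then verifies four relations by four separate computations, collected in an appendix.

In this paper, we prove the same theorem without the elimination and without those computations. We read the modified demand as the *supply* of an auxiliary storage, the *buffer*, from which the true demand is served. The recursive definition of the modified demand then says exactly that, in every period, the lowest possible level of the buffer is zero. The whole theorem follows from this observation and the balance equation of the buffer.

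Section 2 discusses earlier work, and Sect. 3 states the two problems. The theorem and its proof are in Sect. 4, followed by a comparison with the original argument. Section 5 concludes.

## 2 Previous work

We recall the closest results on LS and the origin of the decomposition that we use. For deterministic LS, see Pochet and Wolsey (2006).

### 2.1 Deterministic equivalents of LS with uncertain demands

Replacing uncertain demands by modified deterministic ones is a classical idea. Bookbinder and Tan (1988) do so under service-level constraints, using quantiles of the cumulative demand. Bertsimas and Thiele (2006) do so for a robust model with backlogging and budgeted uncertainty.

The reduction considered here allows for storage losses, storage bounds, and general uncertainty sets. It is due to Coniglio et al. (2016, 2018), and we take both the statement and the modified data from them. The proof in the 2018 journal paper is the simplest one we know, and it is our point of comparison. We have not examined the text of the conference version or of the related thesis by Spiekermann (2019).

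### 2.2 Splitting the state of a linear system

In robust predictive control, it is standard to write the state of a linear system as a nominal state plus an error, and to tighten the constraints on the former by the range of the latter. See Chisci et al. (2001) and Mayne et al. (2005). Our decomposition is an instance of this idea, with the buffer playing the role of a safety stock. We use no result from these works. Our contribution is to recognize the data of Coniglio et al. as those of such a decomposition, normalized so that the least error is zero, and to derive their theorem from this.

## 3 The problem: LS with storage losses and a fixed production plan

Let $T=\{1,\dots,n\}$ be the time horizon. In period $t$, the set-up variable is $z_t$, the production is $q_t$, the demand is $d_t$, and the closing storage level is $u_t$. The initial level $u_0$ is given, and a fraction $\alpha_t\in(0,1]$ of $u_{t-1}$ survives into period $t$. The unit storage cost, unit production cost, and set-up cost are $c^i_t$, $c^v_t$, and $c^c_t$.

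The production constraints and costs play no role in the argument, so we abbreviate them as

$$X:=\{(z,q)\in\{0,1\}^n\times\mathbb{R}^n_+ : z_t\underline{Q}_t\le q_t\le z_t\overline{Q}_t\ \ \forall t\in T\},\qquad f(z,q):=\sum_{t\in T}\left(c^v_tq_t+c^c_tz_t\right).$$

The storage must be nonnegative and lie between $\underline{U}_t$ and $\overline{U}_t$. We replace $\underline{U}_t$ by $\max\{\underline{U}_t,0\}$ throughout, so that nonnegativity needs no separate constraint.

### 3.1 The deterministic case

For a demand vector $d$ and upper bounds $\overline{U}$, problem LS-DET$(d,\overline{U})$ is

$$
\begin{aligned}
\min\quad & \eta\\
\text{s.t.}\quad & \eta\ge f(z,q)+\sum_{t\in T}c^i_tu_t && &&\text{(1a)}\\
& \alpha_tu_{t-1}+q_t=u_t+d_t &&\forall t\in T &&\text{(1b)}\\
& \underline{U}_t\le u_t\le\overline{U}_t &&\forall t\in T &&\text{(1c)}\\
& (z,q)\in X,\ \eta\in\mathbb{R}.
\end{aligned}
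$$

### 3.2 The uncertain case

Now let the demand range over a nonempty set $D\subseteq\mathbb{R}^n$. The *first-stage* variables $(\eta,z,q)$ are common to all realizations, while each $d\in D$ has its own storage vector $u(d)$, with $u_0(d)=u_0$. Problem LS-2RO$_u$ is

$$
\begin{aligned}
\min\quad & \eta\\
\text{s.t.}\quad & \eta\ge f(z,q)+\sum_{t\in T}c^i_tu_t(d) &&\forall d\in D &&\text{(2a)}\\
& \alpha_tu_{t-1}(d)+q_t=u_t(d)+d_t &&\forall t\in T,\ d\in D &&\text{(2b)}\\
& \underline{U}_t\le u_t(d)\le\overline{U}_t &&\forall t\in T,\ d\in D &&\text{(2c)}\\
& (z,q)\in X,\ \eta\in\mathbb{R}.
\end{aligned}
$$

In both problems, the balance equations determine the storage levels uniquely from $q$, one period after the other. We call $(\eta,z,q)$ *feasible* if it satisfies the remaining constraints with these levels.

## 4 Reducing robust LS to deterministic LS with a buffer

Let $\alpha_{jt}:=\prod_{k=j+1}^{t}\alpha_k$, so that $\alpha_{tt}=1$. For $t=1,\dots,n$, Coniglio et al. (2018) define

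$$d'_t:=\max_{d\in D}\Big\{d_t-\sum_{j=1}^{t-1}\alpha_{jt}(d'_j-d_j)\Big\},\tag{3a}$$

$$\Delta_t:=\max_{d\in D}\ \sum_{j=1}^{t}\alpha_{jt}(d'_j-d_j),\qquad \overline{U}'_t:=\overline{U}_t-\Delta_t.\tag{3b}$$

We call the sum in (3b) the *buffer level*, and denote the worst-case storage cost of the buffer by $K$:

$$b_t(d):=\sum_{j=1}^{t}\alpha_{jt}(d'_j-d_j),\qquad b_0(d):=0,\qquad K:=\sup_{d\in D}\sum_{t\in T}c^i_t\,b_t(d).$$

### 4.1 The theorem and its proof

Picture the storage as two tanks in series, with the same loss rates:

$$\xrightarrow{\quad q\quad}\ \boxed{\text{planned stock } u}\ \xrightarrow{\quad d'\quad}\ \boxed{\text{buffer } b(d)}\ \xrightarrow{\quad d\quad}$$

The first tank does not depend on $d$, and the second does not depend on $q$. The flow $d'$ is internal, so it cancels in their sum.

**Theorem 1** (Coniglio et al. 2018) *Assume that the maxima in (3a) and (3b) exist for all $t\in T$.*

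*(i) The constant $K$ is finite, and $(\eta,z,q)$ is feasible for LS-2RO$_u$ if and only if $(\eta-K,z,q)$ is feasible for LS-DET$(d',\overline{U}')$. Hence, the two problems have the same feasible and the same optimal plans $(z,q)$, with costs differing by $K$.*

*(ii) If all vectors in $D$ are nonnegative, then so is $d'$.*

*Proof* Since $\alpha_{jt}=\alpha_t\alpha_{j,t-1}$ for $j<t$, the buffer satisfies the balance equation

$$\alpha_tb_{t-1}(d)+d'_t=b_t(d)+d_t.\tag{4}$$

The expression maximized in (3a) equals $d'_t-b_t(d)$. Thus, (3a) and (3b) say that

$$\min_{d\in D}b_t(d)=0,\qquad\max_{d\in D}b_t(d)=\Delta_t.\tag{5}$$

In particular, $K$ is finite.

(i) Fix $(z,q)\in X$, and let $u$ be its storage vector in LS-DET$(d',\overline{U}')$, so that

$$\alpha_tu_{t-1}+q_t=u_t+d'_t.$$

Adding (4) to this equation cancels $d'_t$ and shows that $u+b(d)$, which starts at $u_0$, solves (2b). Therefore, $u(d)=u+b(d)$. By (5), Constraints (2c) hold if and only if $\underline{U}_t\le u_t\le\overline{U}_t-\Delta_t$ for all $t\in T$. By the definition of $K$, Constraints (2a) hold if and only if $\eta-K\ge f(z,q)+\sum_{t\in T}c^i_tu_t$. These are Constraints (1c) and (1a) of LS-DET$(d',\overline{U}')$ for $(\eta-K,z,q)$.

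(ii) Choose $d\in D$ with $b_{t-1}(d)=0$. Such a $d$ exists by (5) if $t>1$, and any $d$ will do if $t=1$. Then (4) gives $d'_t=b_t(d)+d_t$, and both terms are nonnegative. □

The constant $K$ is the additive term in Eq. (6d) of Coniglio et al. (2018). We write it as a supremum so that no attainment is needed beyond that in (3a) and (3b).

The proof uses no property of $X$ or $f$, and it allows $\overline{U}_t=\infty$. Part (i) needs no sign condition on the demands. It therefore also covers the extensions noted by those authors: further constraints on $(z,q)$, unbounded storage, and demands of either sign.

Equation (5) also solves the recursion (3a). Let $S_t(d):=\sum_{j=1}^t\alpha_{jt}d_j$, with $S_0(d):=0$.

**Corollary 1** *Under the assumption of Theorem 1, the values $M_t:=\max_{d\in D}S_t(d)$ and $m_t:=\min_{d\in D}S_t(d)$ exist, and*

$$d'_t=M_t-\alpha_tM_{t-1},\qquad\Delta_t=M_t-m_t\qquad\forall t\in T.$$

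*If the data are rational and linear functions can be optimized exactly over $D$ in polynomial time, the reduction takes polynomial time.*

*Proof* As $b_t(d)=S_t(d')-S_t(d)$, Eq. (5) gives $M_t=S_t(d')$ and $m_t=S_t(d')-\Delta_t$. The formulas follow because $S_t(d')=\alpha_tS_{t-1}(d')+d'_t$. Computing all $M_t$ and $m_t$ takes $2n$ linear optimizations over $D$, and computing $K$ takes one more. □

### 4.2 Comparison with the original proof

Coniglio et al. (2018) first express $u_t(d)$ as a weighted sum involving $u_0$, $q$, and $d$. Their Appendix A then establishes the four relations below, each by its own chain of manipulations inside a minimum or a maximum, in about thirty displayed lines altogether.

| Relation, with its number in their paper | Reason in the present proof |
|---|---|
| (6a) $d'_t\ge 0$ | Eq. (4), for a realization with an empty buffer at time $t-1$ |
| (6b) $\min_{d}u_t(d)=u_t$ | $u(d)=u+b(d)$ and the definition of $d'_t$ |
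| (6c) $\max_{d}u_t(d)=u_t+\Delta_t$ | $u(d)=u+b(d)$ and the definition of $\Delta_t$ |
| (6d) the costs differ by a constant | $u(d)=u+b(d)$ and the definition of $K$ |

The sum $b_t(d)$ does occur in their computations, and the identity $u(d)=u+b(d)$ is implicit in the last three chains. The saving comes from treating $b(d)$ as a storage with its own balance equation. The identity then takes one addition, the storage variables never have to be expanded in terms of $q$, and the same balance equation gives the sign of $d'$.

## 5 Concluding remarks

We have reproved the reduction of Coniglio et al. (2018) under its original assumption, using only the balance equation (4) and the range (5) of a buffer. The argument also gives each modified quantity a meaning: $d'_t$ is the least supply in period $t$, given the earlier supplies, that keeps the buffer nonnegative in every realization, $\Delta_t$ is the room that must be reserved for the buffer, and $K$ is its worst-case cost. The proof relies on production being a first-stage decision, and we make no claim about the models in which production adapts to the demand.
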